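# Why Does Critical Batch Size Grow as the Square Root of the Data?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Measurements of the critical batch size (CBS) in language model pre-training show three regularities. The number of steps needed to reach a target loss is a hyperbola in the batch size. The CBS grows roughly as the square root of the data size, and it hardly depends on the model size. We trace all three to weight normalization and prove them together, with exact leading constants, for a nonlinear network that learns features. The network has two layers and a general even Lipschitz activation. It is trained on a high-dimensional quadratic target with a power-law spectrum, using mini-batch SGD with a constant learning rate and weight averaging. The exponent of the CBS is exactly 1/2, whatever the exponent of the loss in $(0,1/2]$. The constant is the same for all widths from a small power of the input dimension up to stretched-exponential size. Schedules and weight decay that respect the same step-size cap raise the CBS by at most a factor $6+o(1)$.

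## 1 Introduction

The critical batch size limits how far data parallelism can shorten a training run without wasting data. Zhang et al. (2024) measured it for transformers trained with a constant learning rate, weight averaging and no weight decay. The number of steps to a target loss followed the curve $a+b/B$ in the batch size $B$, a form proposed by McCandlish et al. (2018). The CBS grew as $D^{0.47}$ in the data size $D$, and was nearly flat in the model size.

Their theory treats the two sizes in different models and does not produce these laws. Width is handled by an infinite-width limit at a fixed number of steps. Data size is handled in linear regression, where the CBS exponent depends on the source and capacity conditions. In that model the CBS exponent is always smaller than the exponent at which the excess loss decays in $D$. For language models the latter is estimated at 0.28 to 0.37 (Hoffmann et al., 2022; Besiroglu et al., 2024), so that calculation cannot give 0.47.

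We identify a different mechanism. Gradient noise inflates the norm of normalized weights, which lowers their effective learning rate. Call the sum of the effective learning rates the *clock*. Advancing the clock to $T$ takes order $T$ steps because the step size is bounded, and order $T^2$ samples because of the noise. If the loss depends only on the clock, the hyperbola and the square-root law follow. Our main work is to prove that it does, in a nonconvex model and with step sizes of constant order.

### 1.1 Main Takeaways

> 1. The steps-to-target curve is asymptotically $a+b/B$, and its coefficients are tied by $b\propto a^2$.
> 2. The CBS grows as $D^{1/2}$, with no logarithmic factor. The power law of the target changes the loss, but not the exponent or the constant of the CBS.
> 3. Width does not affect the leading term, even when the training duration grows with it.

### 1.2 Theoretical Implications

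**Theorem 1** (Informal version of Theorem 2). *Train a weight-normalized two-layer network by SGD, tuning the weight averaging and a constant learning rate $\eta\le\bar\eta$. Let $v$ be the per-sample variance of a neuron's gradient due to label noise. To match the best loss attainable from $D$ samples, batch size $B$ needs*
$$(1+o(1))\Big(\frac1{\bar\eta}\sqrt{\frac{2D}{v}}+\frac DB\Big)\quad\text{steps.}$$

**Corollary 1** (Informal version of Corollary 2). *The batch size that costs 20% more data than linear scaling is $(1+o(1))\frac{\bar\eta}{5}\sqrt{vD/2}$, uniformly in the width.*

## 2 Model Design and the Training Clock

### 2.1 Settings

**Data.** Let $x\sim\mathcal N(0,I_d)$ and $y\mid x\sim\mathcal N(f^*(x),\sigma^2)$ with $\sigma>0$, where
$$f^*(x)=(x^\top Sx-\operatorname{tr}S)/\sqrt2 .$$
The symmetric matrix $S$ has rank $r$, unknown eigenvectors, and eigenvalues $s_i=i^{-\beta}$ for $i\le r$, with $\beta\in(1/2,1]$.

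**Model.** The network of width $N$ is
$$f_W(x)=\frac gN\sum_{j=1}^N\phi(u_j\cdot x),\qquad u_j=\frac{w_j}{|w_j|}.$$
This is weight normalization (Salimans and Kingma, 2016). For these inputs it coincides with batch normalization using population statistics. The gain is $g=d^\nu$ for a fixed $\nu\in(0,1/8]$, and does not depend on $N$ or $D$.

The activation $\phi$ is any even Lipschitz function with a nonzero second Hermite coefficient. We shift and scale it so that $\mathbb E\phi(z)=0$ and $\mathbb E(z^2-1)\phi(z)=\sqrt2$ for standard Gaussian $z$. Put
$$\chi=\tfrac12\mathbb E\phi'(z)^2,\qquad v=\chi\sigma^2d/2 .$$
For example, the symmetrized ReLU $\phi(z)=\sqrt\pi|z|-\sqrt2$ has $\chi=\pi/2$. The excess risk is $\mathcal R(W)=\mathbb E(f_W(x)-f^*(x))^2$.

**Training.** The $w_j$ start independent and uniform on the unit sphere. Each step draws $B$ fresh samples and applies SGD to $\frac1{4B}\sum_b(f_W(x_b)-y_b)^2$ at the mean-field rate $\eta N/g$:
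$$w_j\leftarrow w_j+\frac{\eta}{|w_j|}G_j,\qquad G_j=\frac{I-u_ju_j^\top}{2B}\sum_{b=1}^B\big(y_b-f_W(x_b)\big)\phi'(u_j\cdot x_b)\,x_b .$$
We allow $\eta\in(0,\bar\eta]$ for a fixed cap $\bar\eta\le1/4$. The output may be any convex combination of the iterates, such as the last iterate or an exponential weight average.

### 2.2 An Identity for Scale-Invariant Weights

The first ingredient holds in any architecture. Consider a block of weights $w$ such that every batch loss is invariant under positive rescaling of $w$. Let $G_t$ be its negative batch gradient at step $t$, multiplied by $|w_t|$. Define the effective learning rate and the clock by
$$\gamma_t=\eta/|w_t|^2,\qquad T_n=\sum_{t<n}\gamma_t .$$

**Lemma 1.** *SGD with constant learning rate $\eta$ satisfies*
$$n=\frac{T_n}{\gamma_0}+\sum_{u<t<n}\gamma_u\gamma_t|G_u|^2. \tag{1}$$

*Proof.* The gradient is orthogonal to $w_t$, so $1/\gamma_{t+1}=1/\gamma_t+\gamma_t|G_t|^2$, as observed by Wu et al. (2018) and Arora et al. (2019). Hence $1=\gamma_t/\gamma_0+\sum_{u<t}\gamma_u\gamma_t|G_u|^2$. Sum over $t<n$. ∎

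> **Takeaway on the clock.** When $|G_t|^2\approx v/B$ and $T_n\gg\gamma_0$, identity (1) reads $n\approx T_n/\gamma_0+vT_n^2/(2B)$. The cost of reaching a given clock value is a hyperbola in $B$.

In our network, $\gamma_t$ and $T_t$ refer to the first neuron. The proof shows that all neurons keep nearly the same clock.

## 3 Critical Batch Size Scaling Law

### 3.1 Formal Definition of Critical Batch Size

We use the definition of Zhang et al. (2024), with batch sizes in the range $d\log d\le B\le D$.

**Definition 1.** Let $\mathcal R(N,n,B)$ be the infimum of the expected excess risk after $n$ steps, over $\eta\le\bar\eta$ and over the averaging weights. Set
$$\mathcal R_{\rm opt}(N,D)=\min_B\mathcal R(N,\lfloor D/B\rfloor,B),\qquad Y_{N,D}(B)=\min\{n:\mathcal R(N,n,B)\le\mathcal R_{\rm opt}(N,D)\}.$$
The critical batch size $B^*(N,D)$ is the largest $B$ with $Y_{N,D}(B)\le1.2\,D/B$.

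### 3.2 Decoupling Data Size and Model Size

Write
$$\ell=\log(d/g),\qquad T_D=\sqrt{2D/v},\qquad F(T)=\frac1{2\beta-1}\Big(\frac{\ell}{2T}\Big)^{2-1/\beta}.$$

**Theorem 2.** *Fix $\phi,\sigma,\beta,\nu,\bar\eta$ and $\varepsilon>0$. There is $\delta>0$ such that, whenever*
$$d\ge\frac1\delta,\qquad r\le d^\delta,\qquad d^{4\nu}\le N\le e^{d^\delta},\qquad \frac1\delta\le\frac{D}{d\log^2d}\le\delta r^{2\beta},$$
*we have $\mathcal R_{\rm opt}(N,D)=(1\pm\varepsilon)F(T_D)$ and, for every $d\log d\le B\le D$,*
$$Y_{N,D}(B)=(1\pm\varepsilon)\Big(\frac{T_D}{\bar\eta}+\frac DB\Big).$$

The condition on $D$ selects the window in which the loss follows a power law. Many directions of $S$ have been learned, and most have not.

**Corollary 2.** *In the setting of Theorem 2, with $\delta$ small enough,*
$$B^*(N,D)=(1\pm\varepsilon)\,\frac{\bar\eta\,\sigma}{10}\sqrt{\chi\,d\,D}.$$

The loss decays as $D^{-(1-1/(2\beta))}$, and this exponent takes every value in $(0,1/2]$. The formula for $B^*$ contains neither $\beta$ nor $N$. It sees the activation only through $\chi$.

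The theorem also predicts that $a/\sqrt b$ is constant in the fit $a+b/B$. For the five Chinchilla fits reported by Zhang et al. (2024), this ratio is 0.77, 0.74, 0.62, 0.56 and 0.59, while $b$ grows fifteenfold. Those runs use transformers, Adam and warmup, so this is only a consistency check.

### 3.3 Learning Rate Schedules and Weight Decay

Call a schedule $(\eta_t)$ *admissible* if $\eta_t>0$ depends only on the past and $\max_j\eta_t/|w_{j,t}|^2\le\bar\eta$. This covers weight decay, since shrinking all weights by a common factor is equivalent to raising later learning rates (Li and Arora, 2020).

**Theorem 3.** *In the setting of Theorem 2, with $\delta$ small enough, let $(6+\varepsilon)B^*(N,D)\le B\le D$. Under any admissible schedule, every weight average formed within $1.2D/B$ steps has expected risk greater than $\mathcal R_{\rm opt}(N,D)$.*

> **Takeaway on scaling laws.** In this model the CBS is set by the data size, the gradient noise and the largest allowed step size. Admissible schedules cannot raise its exponent.

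## 4 Theory on Scaling of the Loss with the Clock

### 4.1 The Loss Is a Function of the Clock

**Theorem 4.** *Let $d\to\infty$ with $N\ge g^4$, $B\ge d\log d$, and $r,\ n,\ \log N,\ B/d\le d^{o(1)}$. Assume either*

*(a) a constant learning rate $\eta\le\bar\eta$, or*

*(b) an admissible schedule and $n=O(B/d)$.*

*For each $\varepsilon>0$ there is $C_\varepsilon$ such that, for large $d$, with probability at least $1-d^{-10}$, the following hold for all $t\le n$.*

1. *$\mathcal R(W_t)\le C$ and $|G_{1,t}|^2=(1\pm\varepsilon)\big(1+\mathcal R(W_t)/\sigma^2\big)\,v/B$.*
2. *If $T_t\ge C_\varepsilon\ell$, then $\mathcal R(W_t)\le(1+\varepsilon)F(T_t)$.*
3. *If $T_t\le T$ and $C_\varepsilon\ell\le T\le r^\beta\ell/C_\varepsilon$, then every convex combination of $W_0,\dots,W_t$ has risk at least $(1-\varepsilon)F(T)$.*

The proof is in Appendix A. The network's coefficient along direction $i$ starts at $g/d$, grows like $e^{2s_iT}$, and saturates at $s_i$ when $T\approx\ell/(2s_i)$. The directions not yet learned contribute $F(T)$.

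The difficulty is that near the CBS the noise is not a small perturbation. It turns every neuron through an angle of constant order, and all neurons share the same batch. The step size is also too large for a comparison with gradient flow. We show directly that the directions stay decoupled up to polynomially small errors.

### 4.2 From the Clock to the Critical Batch Size

*Proof of Theorem 2.* It suffices to prove the claims with $o(1)$ errors along any sequence of instances with $\delta\to0$. Along such a sequence $\ell\ll T_D\ll r^\beta\ell$, and all step counts below are $d^{o(1)}$. The risk is always at most $Cg^2$, so the failure event of Theorem 4 contributes $o(F(T_D))$ to expectations. Let
$$n_B(T)=T/\bar\eta+vT^2/(2B),$$
so that $n_B(T_D)=T_D/\bar\eta+D/B$. Fix $\vartheta>0$.

Suppose $n\le n_B(\vartheta T_D)$ and $\eta\le\bar\eta$. By (1) and item 1,
$$n\ge T_n/\bar\eta+(1-o(1))\,v\,(T_n^2-T_n/4)/(2B).$$
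Hence $T_n\le(\vartheta+o(1))T_D$, and item 3 gives
$$\mathcal R(N,n,B)\ge(1-o(1))F(\vartheta T_D).\tag2$$

Now take $n=\lceil n_B(\vartheta T_D)\rceil$ and $\eta=\bar\eta$. For each $\varepsilon$, items 1 and 2 give $\sum_{t<n}\gamma_t\mathcal R(W_t)\le\varepsilon T_n+C'_\varepsilon\ell$. Then (1) yields
$$n\le T_n/\bar\eta+(1+C\varepsilon)\,v\,T_n(T_n+C''_\varepsilon\ell)/(2B).$$
Hence $T_n\ge(\vartheta-o(1))T_D$, and item 2 gives
$$\mathcal R(N,n,B)\le(1+o(1))F(\vartheta T_D).\tag3$$

The function $\mathcal R(N,n,B)$ is nonincreasing in $n$. For every $B$ we have $\lfloor D/B\rfloor\le n_B(T_D)$. For $B=\lceil d\log d\rceil$ we have $T_D=o(D/B)$, so eventually $\lfloor D/B\rfloor\ge\lceil n_B(\vartheta T_D)\rceil$ for each $\vartheta<1$. Thus (2) and (3) give $\mathcal R_{\rm opt}=(1+o(1))F(T_D)$.

Since $F$ is a strictly decreasing power, applying (2) and (3) again gives
$$n_B(\vartheta T_D)<Y_{N,D}(B)\le\lceil n_B(\vartheta'T_D)\rceil$$
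eventually, for all fixed $\vartheta<1<\vartheta'$. ∎

*Proof of Corollary 2.* Uniformly in $B$,
$$Y_{N,D}(B)\,B/D=(1+o(1))\big(1+BT_D/(\bar\eta D)\big).$$
The right side crosses $1.2$ at $B=(1+o(1))\bar\eta D/(5T_D)$. This lies in the allowed range and equals the stated value. ∎

*Proof of Theorem 3.* By Corollary 2, there is a fixed $\vartheta<1$ with $T_n\le\bar\eta n\le1.2\bar\eta D/B\le\vartheta T_D$. Also $nd/B\le1.2\,dD/B^2=O(1)$. Item 3 in case (b) bounds the risk below by $(1-o(1))F(\vartheta T_D)$, which exceeds $\mathcal R_{\rm opt}$. ∎

## 5 Related Work

**Critical batch size.** McCandlish et al. (2018) obtained the hyperbola heuristically from a one-step quadratic model, which does not determine how its coefficients scale with $D$. Zhang et al. (2024) separated the effects of data and model size. Bergsma et al. (2025) confirmed the dependence on data under tuned weight decay. Rigorous results mostly concern least squares (Jain et al., 2018), recently with momentum (Morwani et al., 2026; Wang et al., 2026). There the CBS depends on the spectrum. Batch sizes of order $\sqrt D$ also arise from balancing terms in worst-case upper bounds (Dekel et al., 2012), an approach that Shulgin et al. (2026) apply to modern optimizers. Upper bounds alone cannot locate a 20% overhead on a given problem. To our knowledge, Theorem 2 is the first derivation of the whole steps-to-target curve for a nonlinear feature-learning network.

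**Scaling laws with feature learning.** The closest analysis is that of Ben Arous et al. (2025), whose power-law target we use. They study quadratic activations under gradient flow and under online SGD on the Stiefel manifold, and they allow larger ranks than we do. They prove that directions are learned at sharply defined times and that these transitions add up to a power law. Michaud et al. (2023) proposed that picture, and Ren et al. (2025) established it for higher information exponents. An initial phase governed by the second Hermite coefficient appears in Li et al. (2020). Arnaboldi et al. (2024) study how useful batch sizes scale with dimension in multi-index models.

**Normalization.** The automatic decay of the effective learning rate was analyzed by Wu et al. (2018) and Arora et al. (2019), who used it to prove convergence without tuning. Lemma 1 is a double summation of their recursion.

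## 6 Concluding Remarks

Normalization ties the serial cost of training to the square root of its sample cost. In the model studied here, this one relation gives the hyperbola, the exponent 1/2 and the independence of width.

The theorem has definite limits. It treats SGD, a fixed output layer, a gain that grows with $d$, and a quadratic target of rank at most $d^\delta$. It assumes $B\ge d\log d$ and a capped learning rate, and its error terms decay slowly in $d$. It proves nothing about transformers or Adam. It does suggest an experiment for them: plot the loss against the accumulated effective learning rate, and test whether the curves for different batch sizes coincide.

# Appendix

## A Complete Proofs in Section 4.1

### A.1 Notation and the Induction Hypothesis

By rotation invariance, take $S=\operatorname{diag}(s_1,\dots,s_r,0,\dots,0)$. Indices $i,k\le r$ denote directions, and $j,l\le N$ denote neurons. A prime on a training variable denotes its value after one step.

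**Error terms.** Let $L=\log(dN)$ and $p=\lceil L^2\rceil$. Choose $\Lambda=d^{o(1)}$ eventually larger than every fixed power of $rL(n+2)B/d$. We write $\tilde O(x)$ for a quantity bounded by $\Lambda^Cx$, with $C$ independent of time, and $\mathsf{neg}$ for $\tilde O(g^{-2/5})$. Plain $C$ and $O(\cdot)$ hide only constants.

**Operators on neurons.** Give $\mathbb R^N$ the inner product $\langle a,b\rangle=N^{-1}\sum_ja_jb_j$. A kernel acts by $(Ka)_j=N^{-1}\sum_lK_{jl}a_l$, and $\|K\|_{2,\infty}$ is the largest norm of one of its rows. Then
$$\|K\|\le\|K\|_{\rm HS}\le\|K\|_{2,\infty},\qquad\|KP\|_{2,\infty}\le\|K\|_{2,\infty}\|P\|.$$

**State variables.** Let $M=\frac gN\sum_ju_ju_j^\top$, $\Delta=S-M$ and $\bar\sigma^2=\sigma^2+\|\Delta\|_F^2$. Define
$$X_i=\sqrt g\,(u_{j,i})_j,\qquad m_i=\|X_i\|^2=M_{ii},\qquad e_i=X_i/\sqrt{m_i},\qquad\rho_{ik}=\langle e_i,e_k\rangle .$$
Let $Z_j$ be $\sqrt g\,u_j$ with its first $r$ coordinates deleted, and let $Q_{jl}=Z_j\cdot Z_l$. The kernel $K_{jl}=g\,u_j\cdot u_l$ satisfies $K=\sum_iX_i\otimes X_i+Q$ and $\|K\|_{\rm HS}=\|M\|_F$.

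We use scalars $q_i$, initially zero and updated by (10) below. With $\kappa_i=m_i+q_i$, define the remainder $E$ by
$$Q=\sum_iq_i\,e_i\otimes e_i+E,\qquad\text{so that}\qquad K=\sum_i\kappa_i\,e_i\otimes e_i+E .$$
Finally let $c_*=\max_{j\ne l}|u_j\cdot u_l|$ and $\zeta=\max_j\big|\log(|w_j|^2/|w_1|^2)\big|$.

**Step sizes.** Let $\gamma^{(j)}$ be the effective learning rate of neuron $j$, and let $\omega_j=(1+(\gamma^{(j)})^2|G_j|^2)^{-1/2}$. Then $u_j'=\omega_j(u_j+\gamma^{(j)}G_j)$. Write $\gamma,\omega$ for the values at $j=1$.

Put $\lambda=\gamma d/B$ in case (a), and $\lambda=d/B$ in case (b). In both cases
$$\gamma d/B\le\lambda\le1/\log d,\qquad\omega^2\lambda\le\lambda'\le\lambda,\qquad\lambda_t\le C/(1+T_t).\tag4$$
The last bound in case (a) is proved in A.3, and the others are immediate. By (4), $\sum_t\gamma_t\lambda_t\le C\log(n+2)$. We will repeatedly use the consequence that, for nonnegative $x_t$ and $z$,
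$$x_{t+1}\le(1+C\gamma_t\lambda_t)x_t+z\ \text{ at all earlier steps}\quad\Longrightarrow\quad x_t\le(n+2)^{C'}(x_0+z).\tag5$$

**Hypothesis (H).** With $C_0=4+\sigma^2+3\sum_{i\ge1}i^{-2\beta}$, for all $i\ne k$:
$$\frac g{d\Lambda}\le m_i\le1.1s_i,\qquad0\le q_i\le\min\{C_0\lambda,\Lambda m_i,s_i\},\qquad\|e_i\|_\infty\le\Lambda,$$
$$|\rho_{ik}|,\ \|E\|_{2,\infty}\le g^{-1/3},\qquad c_*\le g^{-9/10},\qquad\zeta\le g^{-2/5}.$$
Under (H) we have $\|K\|\le1.2$, $\|K\|_{\rm HS}^2\le5\|S\|_F^2$ and $\|K\|_{2,\infty},\|Q\|_{2,\infty}=\tilde O(1)$. In particular $(\bar\sigma^2+8)/2\le C_0$.

**Initialization.** By sub-Gaussian tails on the sphere and Bernstein's inequality, with probability at least $1-d^{-11}$,
$$|u_{j,i}|,\ c_*\le Ld^{-1/2},\qquad m_i=(1+o(1))g/d,\qquad\rho_{ik}=\tilde O(N^{-1/2}).$$
Then $\|E\|_{2,\infty}=\tilde O(gd^{-1/2}+gN^{-1/2})=\tilde O(1/g)$, and (H) holds at time zero. In A.2–A.4 we assume (H) up to the current step and prove it at the next.

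### A.2 Drift and Noise

Expand $\phi$ in orthonormal Hermite polynomials, with coefficients $\alpha_h$ and $\alpha_2=1$. For unit vectors with inner product $c$, the covariance of the two activations is $\sum_h\alpha_h^2c^h$. The covariance of their derivatives is $2\psi(c)$, where $\psi(c)=\frac12\sum_hh\alpha_h^2c^{h-1}$. Thus $\psi(1)=\chi$ and $|\psi(c)-c|\le\chi|c|^3$.

Let $K^+_{jl}=g\psi(u_j\cdot u_l)-K_{jl}$, and let $f^+$ be the part of $f_W$ of Hermite degree at least four. For every $W$,
$$\mathcal R(W)=\|\Delta\|_F^2+\|f^+\|_{L^2}^2.\tag6$$
Differentiating the risk gives
$$\mathbb EG_j=(I-u_ju_j^\top)b_j,\qquad b_j=\Delta u_j-N^{-1}\sum_lK^+_{jl}u_l .$$

**Lemma 2.** *Under (H), $\|K^+\|_{2,\infty}=\tilde O(1/g)$ and $\|f^+\|_{L^2}\le C(c_*+1/g)$. For all $j,l$,*
$$|\Delta u_j|+|b_j|=\tilde O(g^{-1/2}),\qquad|u_l^\top\Delta u_j|+|u_l\cdot b_j|=\tilde O(1/g).$$

*Proof.* We have $|K^+_{jl}|\le Cc_*^2|K_{jl}|$ off the diagonal and $|K^+_{jj}|\le Cg$. Similarly $\|f^+\|_{L^2}^2\le Cc_*^2\|K\|_{\rm HS}^2+Cg^2/N$. Since $N\ge g^4$, the first two bounds follow.

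For the others, use $|u_{j,i}|=\tilde O(g^{-1/2})$ together with
$$\Big|N^{-1}\sum_la_lu_l\Big|^2=\frac{\langle a,Ka\rangle}g,\qquad Mu_j=N^{-1}\sum_lK_{jl}u_l,\qquad u_l^\top Mu_j=\frac{(K^2)_{jl}}g.\quad∎$$

For one sample, let $z_j=u_j\cdot x$, $R=y-f_W(x)$ and $V_j=\frac12R\,\phi'(z_j)\,x$. Let $\xi_j$ be the batch mean of $V_j-\mathbb EV_j$. Define
$$\Xi_i=\sqrt g\,(\xi_{j,i})_j,\qquad J_{jl}=\tfrac12\mathbb E\,R^2\phi'(z_j)\phi'(z_l),\qquad\Gamma_{jl}=g\,u_j^\top\Delta^2u_l .$$

**Lemma 3.** *Under (H):*

*(i) $J_{jj}=\chi\bar\sigma^2+\tilde O(g^{-9/10})$, and $|J_{jl}|\le Cc_*+\tilde O(1/g)$ for $j\ne l$. Moreover $\|gJ-\bar\sigma^2K-4\Gamma\|_{2,\infty}=\mathsf{neg}$.*

*Given the past, each of the following holds with probability at least $1-e^{-p}$.*

*(ii) $|a\cdot\xi_j|\le L^CB^{-1/2}$, for a fixed unit $a\in\mathbb R^d$.*

*(iii) $\langle a,\Xi_i\rangle=\tilde O(B^{-1/2})$, for a fixed unit $a\in\mathbb R^N$.*

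*(iv) $\xi_j\cdot\xi_l=\frac d{2B}J_{jl}+\tilde O(g^{-2})$, also after deleting the first $r$ coordinates.*

*(v) $\langle\Xi_i,\Xi_k\rangle=\tilde O\big(\frac gB(g^{-1/2}+\sqrt{m_im_k})\big)$, for $i\ne k$.*

*Proof.* **Moments.** Let $R_0=R+f^+$. We have $\|R\|_{L^2}\le C$ and $\|R\|_{L^{4p}}\le gL^C$. The variables $R_0$, $a\cdot x$ and $(|x|^2-d)/\sqrt d$ are Gaussian polynomials of degree at most two with bounded second moments. So each is at most $L^C$ outside an event of probability $e^{-p}$. By Hölder's inequality, that event contributes less than any power of $1/d$ to the first and second moments below.

For unit $a\in\mathbb R^N$, let $\Psi_a=N^{-1}\sum_ja_j\phi'(z_j)$. Then $|\Psi_a|\le C$ and $\mathbb E\Psi_a^2=2\langle a,(K+K^+)a\rangle/g$. With Lemma 2 this gives
$$\|R_0\Psi_a\|_{L^2}+\|R\Psi_a\|_{L^2}=\tilde O(g^{-1/2}).\tag7$$

**Part (i).** In Wick notation,
$$\mathbb E[R_0^2\mid x]=\bar\sigma^2+2:\!x^\top\Delta^2x\!:+\tfrac12:\!(x^\top\Delta x)^2\!:.$$
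Conditioning on $(z_j,z_l)$ compresses $\Delta$ and $\Delta^2$ to the span of $u_j,u_l$. There both have norm $\tilde O(1/g)$ by Lemma 2. In $L^2$, the last term is then $\tilde O(g^{-2})$ and the middle term is $\tilde O(1/g)$.

For $j\ne l$, the middle term equals $4(u_j^\top\Delta^2u_l)z_jz_l$ plus $\tilde O(1/g)$ multiples of $z_j^2-1$ and $z_l^2-1$, up to an error $\tilde O(c_*/g)$. Functions of $z_j$ and of $z_l$ have correlation at most $c_*$. Also $\phi'$ is odd and $\mathbb Ez\phi'(z)=\sqrt2$. Therefore
$$\tfrac12\mathbb ER_0^2\phi'(z_j)\phi'(z_l)=\bar\sigma^2\psi(u_j\cdot u_l)+4\Gamma_{jl}/g,$$
up to $\tilde O(g^{-19/10})$ off the diagonal and $\tilde O(1/g)$ on it.

It remains to account for $R^2-R_0^2=-f^+(R+R_0)$. This changes each entry of $J$ by at most $C\|f^+\|_{L^2}$. By (7), it changes $gJ$ by at most $g\|f^+\|_{L^2}\tilde O(g^{-1/2})=\mathsf{neg}$ in $\|\cdot\|_{2,\infty}$.

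**Parts (ii) and (iii).** We use the Burkholder–Rosenthal inequality (Pinelis, 1994, Theorem 4.1). For martingale differences $D_b$ in a Hilbert space and $p\ge2$,
$$\Big\|\sum_bD_b\Big\|_{L^p}\le Cp\Big(\Big\|\Big(\sum_b\mathbb E_{b-1}|D_b|^2\Big)^{1/2}\Big\|_{L^p}+\big\|\max_b|D_b|\big\|_{L^p}\Big).$$
Here $B^{1/p}\le2$, so the last norm is at most $2\max_b\|D_b\|_{L^p}$. Parts (ii) and (iii) follow from the moment bounds, (7), $g^4\le\sqrt B$ and Markov's inequality.

**Parts (iv) and (v).** Let $V,\widehat V$ be Hilbert-valued functions of one sample. Suppose their norms are $\tilde O(A)$ in $L^2$ and $\tilde O(gA)$ in $L^{2p}$. Suppose also that their one-dimensional projections are $\tilde O(A_0)$ in $L^2$. Then their centered batch means $\xi,\widehat\xi$ satisfy
$$\Big\|\langle\xi,\widehat\xi\rangle-\tfrac1B\mathbb E\langle V,\widehat V\rangle\Big\|_{L^p}=\tilde O\Big(\frac{A_0^2+AA_0}B+\frac{g^2A^2}{B^{3/2}}\Big).$$
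To see this, expand $B^2\langle\xi,\widehat\xi\rangle$ over pairs of samples.

- The diagonal terms have mean $B\,\mathbb E\langle V,\widehat V\rangle+\tilde O(BA_0^2)$ and fluctuation $\tilde O(g^2A^2\sqrt B)$.
- The other terms form a martingale whose increments pair a new sample with a partial sum. Partial sums are $\tilde O(A\sqrt B)$ in $L^p$, so the martingale is $\tilde O(AA_0B+gA^2\sqrt B)$.

For (iv), take $V_j,V_l$ with $A=\sqrt d$ and $A_0=1$, and use $|x|^2=d+\tilde O(\sqrt d)$.

For (v), take $(V_{j,i})_j$ and $(V_{j,k})_j$, with $A=1$ and $A_0=g^{-1/2}$ by (7). We must bound $\mathbb ER^2\phi'(z_j)^2x_ix_k$. Replace $R$ by $R_0$. Then, inside $R_0^2x_ix_k$, replace $x$ by $x-z_ju_j$, which is independent of $z_j$. Each replacement costs $\tilde O(g^{-1/2})$ by Lemma 2. The expectation is therefore
$$2\chi\,\mathbb ER_0^2x_ix_k+\tilde O(g^{-1/2})=8\chi(\Delta^2)_{ik}+\tilde O(g^{-1/2}).$$
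Finally $(\Delta^2)_{ik}=\langle X_i,(K-s_i-s_k)X_k\rangle=O(\sqrt{m_im_k})$. ∎

We use (ii)–(v) only $O(N^2)$ times per step, always with vectors determined by the past. A union bound over all steps costs less than $d^{-11}$. We assume from now on that all these bounds hold.

### A.3 One Step of Training

We have $G_j=b_j+\xi_j-\mu_ju_j$, where $\mu_j=u_j\cdot(b_j+\xi_j)=\tilde O(1/g)$. Lemmas 2 and 3 give
$$G_j\cdot u_l=\tilde O(1/g),\qquad G_j\cdot G_l=\tfrac d{2B}J_{jl}+\tilde O(1/g),\qquad|G_j|^2=\tfrac{\chi\bar\sigma^2d}{2B}+\tilde O(g^{-9/10}).\tag8$$
In case (a), it follows that $1/\lambda'=1/\lambda+\gamma|G_1|^2B/d\ge1/\lambda+\gamma/C$. This completes the proof of (4). Also $\gamma^{(j)}=\gamma+\mathsf{neg}$ and $\omega_j=\omega+\mathsf{neg}$ for every $j$.

**The first $r$ coordinates.** The vectors $X_i$, $KX_i$ and $\Xi_i$ have sup norm $\tilde O(\sqrt{m_i})$. The vector $K^+X_i$ has sup norm $\tilde O(\sqrt{m_i}/g)$. So, in sup norm,
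$$X_i'=\omega\big[(1+\gamma s_i-\gamma K)X_i+\gamma\Xi_i\big]+\sqrt{m_i}\,\mathsf{neg}.$$
With $a_i=1+\gamma(s_i-\kappa_i)\in[0.9,1.25]$, write this as
$$X_i'=\omega a_i\sqrt{m_i}\,(\tilde e_i+\tau_i),\qquad\tilde e_i=e_i-\frac\gamma{a_i}(K-\kappa_i)e_i,\qquad\tau_i=\frac{\gamma\Xi_i}{a_i\sqrt{m_i}}+\mathsf{neg}.\tag9$$

**The other coordinates.** These evolve by
$$Z_j'=\omega_j\big[(1-\gamma^{(j)}\mu_j)Z_j-\gamma^{(j)}((K+K^+)Z)_j+\gamma^{(j)}\sqrt g\,\xi_j^\perp\big],$$
where $\xi_j^\perp$ omits the first $r$ coordinates. The operator acting on $Z$ is $\omega(1-\gamma K)$, plus a multiplication operator of size $\mathsf{neg}$, plus a kernel of $\|\cdot\|_{2,\infty}$ norm $\mathsf{neg}$. In $Q'$, the cross terms with the noise have entries $\tilde O(gB^{-1/2})$ by (ii). Using (i) and (iv) for the quadratic noise term, we get $\|Q'-\omega^2\tilde Q\|_{2,\infty}=\mathsf{neg}$, where
$$\tilde Q=(1-\gamma K)Q(1-\gamma K)+\frac{\gamma^2d}{2B}(\bar\sigma^2K+4\Gamma).$$
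Here $\Gamma=A_2-A_1K-KA_1+K^3$, with $A_h=\sum_is_i^hX_i\otimes X_i$. We define the new $q_i$ by the scalar version of this update:
$$q_i'=\omega^2\Big[(1-\gamma\kappa_i)^2q_i+\frac{\gamma^2d}{2B}\big(\bar\sigma^2\kappa_i+4(s_i-\kappa_i)^2m_i+4\kappa_i^2q_i\big)\Big].\tag{10}$$
The inner parenthesis is at most $(\bar\sigma^2+8)\kappa_i\le2C_0\kappa_i$. Hence
$$0\le q_i'\le\omega^2C_0\lambda\big[(1-\gamma\kappa_i)+\gamma\kappa_i\big]\le C_0\lambda'.$$

**The noise vectors.** Apply (ii) and (v). Apply (iii) to each $\tilde e_k$ and to each row of $\tilde Q$. Since $m_i\ge g/(d\Lambda)$,
$$\|\tau_i\|_\infty\le L^C\sqrt{\tfrac g{dm_i}}+\mathsf{neg},\qquad\langle\tau_i,\tilde e_k\rangle,\ \|\tilde Q\tau_i\|=\mathsf{neg}\ \text{ for all }i,k,\qquad\langle\tau_i,\tau_k\rangle=\mathsf{neg}\ \text{ for }i\ne k.\tag{11}$$
So $\tau_i$ need not be small, but it is nearly orthogonal to all the vectors that we track. In particular $\|\tilde e_i+\tau_i\|\ge1-\tilde O(g^{-1/3})$.

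### A.4 Closing the Induction

**Step 1: overlaps and norms.** By (8) and Lemma 3(i),
$$c_*'\le(1+C\gamma\lambda)c_*+\tilde O(1/g),\qquad\zeta'\le(1+C\gamma\lambda)\zeta+\tilde O(g^{-9/10}).$$
By (5), both stay within (H). By (9) and (11), $\|e_i\|_\infty$ grows by at most $L^C\sqrt\Lambda$ per step, so it stays below $\Lambda$.

**Step 2: different directions stay orthogonal.** Fix $i\ne k$. Write $[P]=\langle e_i,Pe_k\rangle$, $\rho=\rho_{ik}$, $\theta=[Q]$, and
$$H=(m_i+m_k+\lambda)|\rho|+|\theta|.$$
Under (H), $e_i$ is an eigenvector of $K,Q,A_h$ up to a residual $\tilde O(g^{-1/3})$, with eigenvalues $\kappa_i,q_i,s_i^hm_i$. A product of two such residuals is $\mathsf{neg}$. From the definitions,
$$[K]=(m_i+m_k)\rho+\theta+\mathsf{neg},\qquad[A_h]=(s_i^hm_i+s_k^hm_k)\rho+\mathsf{neg}.$$

Let $P_1,P_2,P_3$ be bounded symmetric operators with approximate eigenvalues, in this sense, $\pi_h$ on $e_k$ and $\bar\pi_h$ on $e_i$. Telescoping $P_1P_2P_3e_k$ gives
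$$[P_1P_2P_3]=\rho\pi_1\pi_2\pi_3+([P_1]-\rho\pi_1)\pi_2\pi_3+\bar\pi_1([P_2]-\rho\pi_2)\pi_3+\bar\pi_1\bar\pi_2([P_3]-\rho\pi_3)+\mathsf{neg}.$$
Applied to the terms of $\Gamma$, this shows $[\Gamma]=O(H)+\mathsf{neg}$. Applied also to $(1-\gamma K)Q(1-\gamma K)$, with $q_i,q_k=O(\lambda)$, it shows
$$[\tilde Q]=(1-\gamma\kappa_i)(1-\gamma\kappa_k)\theta+O(\gamma\lambda H)+\mathsf{neg}.$$

By (9),
$$\langle\tilde e_i-e_i,e_k\rangle=-\frac\gamma{a_i}\big((m_k-q_i)\rho+\theta\big)+\mathsf{neg},$$
and symmetrically in $i$ and $k$. The approximate eigenvalues of $\tilde Q$ are $O(\lambda)$. So replacing $e_i,e_k$ by $\tilde e_i,\tilde e_k$ changes $[\tilde Q]$ by $O(\gamma\lambda H)+\mathsf{neg}$. By (11), adding $\tau_i,\tau_k$ and normalizing increases $|\langle\tilde e_i,\tilde e_k\rangle|$ and $|\langle\tilde e_i,\tilde Q\tilde e_k\rangle|$ by at most $\mathsf{neg}$. Since $\gamma m_k/a_i+\gamma m_i/a_k\le1$, we obtain
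$$|\rho'|\le\big(1-\tfrac\gamma2(m_i+m_k)\big)|\rho|+C_1\gamma(\lambda|\rho|+|\theta|)+\mathsf{neg},\qquad|\theta'|\le|\theta|+C_1\gamma\lambda H+\mathsf{neg}.$$

Let $U=|\theta|+2C_1\lambda|\rho|$. The contraction of $\rho$ cancels the term $C_1\gamma\lambda(m_i+m_k)|\rho|$ in the second inequality. As $\lambda'\le\lambda$, this leaves $U'\le(1+C\gamma\lambda)U+\mathsf{neg}$. By (5), $\theta=\mathsf{neg}$ at all times up to the next step. The first inequality and (5) then give $\rho=\mathsf{neg}$.

**Step 3: the remainder stays small.** Substitute the decompositions of $K$ and $Q$ into $\tilde Q$. Because all $\rho_{ik}=\mathsf{neg}$ for $i\ne k$, the terms without $E$ sum to $\omega^{-2}\sum_iq_i'\,e_i\otimes e_i$, up to $\mathsf{neg}$ in $\|\cdot\|_{2,\infty}$. The other terms are $(1-\gamma K)E(1-\gamma K)$ and a bounded number of products $P_1EP_2$. In each product $\|P_1\|\|P_2\|\le C\gamma\lambda$, and $P_1$ is either a scalar or satisfies $\|P_1\|_{2,\infty}=\tilde O(1)$.

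Next we replace $e_i$ by $e_i'$. By (10), $q_i'=\tilde O(m_i)$, so (11) gives $q_i'\|\tau_i\|_\infty=\mathsf{neg}$. In sup norm,
$$\tilde e_i/\|\tilde e_i\|=e_i-\frac\gamma{a_i}\big(Ee_i-\langle e_i,Ee_i\rangle e_i\big)+\mathsf{neg}.$$
Put $c_i=\gamma q_i'/a_i\le C\gamma\lambda$ and $P=\sum_ic_i\,e_i\otimes e_i$. Then, in $\|\cdot\|_{2,\infty}$,
$$\sum_iq_i'(e_i'\otimes e_i'-e_i\otimes e_i)=-EP-PE+2\sum_ic_i\langle e_i,Ee_i\rangle\,e_i\otimes e_i+\mathsf{neg}.$$
The $e_i$ are nearly orthonormal and $\|1-\gamma K\|\le1$. Therefore
$$\|E'\|\le(1+C\gamma\lambda)\|E\|+\mathsf{neg},\qquad\|E'\|_{2,\infty}\le(1+C\gamma\lambda)\|E\|_{2,\infty}+\tilde O(\|E\|)+\mathsf{neg}.$$
Applying (5) to these inequalities in turn gives $\|E'\|_{2,\infty}=\mathsf{neg}$.

**Step 4: the scalar recursions.** We now have $\|\tilde e_i+\tau_i\|^2=1+\|\tau_i\|^2+\mathsf{neg}$. Let $\Phi(m)=(1+\gamma(s_i-m))^2m$. By (8), (9) and (11),
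$$(1-C\gamma\lambda-\mathsf{neg})\,\Phi(m_i)\le m_i'\le(1+\mathsf{neg})\,\Phi(m_i)+L^Cg/d.\tag{12}$$
Since $\gamma\le1/4$, the map $\Phi$ is increasing on $[0,1.1]$, and $\Phi(m)$ lies between $m$ and $s_i$. Iterating (12) gives
$$(n+2)^{-C}\frac gd\le m_i\le s_i+\mathsf{neg},\qquad m_i(t)=\tilde O\big(e^{2s_iT_t-\ell}\big).\tag{13}$$

Compare (10) with $m_i'\ge(1-\mathsf{neg})\,\omega^2(1-\gamma\kappa_i)^2m_i$. It follows that $1+q_i/m_i$ grows by a factor of at most $1+C\gamma\lambda+\mathsf{neg}$ per step. So $q_i\le\Lambda m_i$ persists.

It remains to check $q_i\le s_i$. If $s_iT_t\le\ell/4$, then $q_i=\tilde O(e^{-\ell/2})\le s_i$ by (13). Otherwise $q_i\le C_0\lambda_t\le C/T_t\le s_i$. This proves (H) at the next step, and hence at all $t\le n$.

### A.5 Proof of Theorem 4

**Item 1.** This follows from (6), (8) and Lemma 2, because $d/B\ge d^{-o(1)}$.

**Item 2.** By (6) and Steps 2 and 3,
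$$\mathcal R(W_t)=\|S\|_F^2-2\sum_is_im_i+\|K\|_{\rm HS}^2+\mathsf{neg}=\sum_i\big[(s_i-m_i)^2+2m_iq_i+q_i^2\big]+\mathsf{neg}.$$
Write $T=T_t$, $s_*=\ell/(2T)$ and $k_*=s_*^{-1/\beta}$. Then $F(T)$ is of order $k_*s_*^2$, and $k_*$ and $1/F(T)$ are at most $d^{o(1)}$.

If $s_i\le s_*/2$, then $m_i,q_i=\tilde O(e^{-\ell/2})$. At most $Ck_*$ indices remain, and each has $q_i\le\min\{s_i,C/T\}$. Since $\beta\le1$,
$$\sum_i(2m_iq_i+q_i^2)\le\frac CT\,k_*s_*\log(2k_*)+\mathsf{neg}=o(F(T)).$$

Fix a small $\alpha>0$ and an index with $s_i\ge(1+\alpha)s_*$. We claim that $|s_i-m_i|\le C/T$. For $m\le s_i$ and $z=\gamma(s_i-m)\in[0,\gamma s_i]$,
$$\frac{s_i}{\Phi(m)}-1=\Big(\frac{s_i}m-1\Big)\Big(1-\gamma s_i\frac{2+z}{(1+z)^2}\Big)\le\Big(\frac{s_i}m-1\Big)(1+\gamma s_i)^{-2}.$$
For $m\ge s_i$ the left side is nonpositive. Let $h=(s_i/m_i-1)_+$ and $\tilde s=s_i/(1+s_i)$. Then (12) gives
$$h_{u+1}\le(1+\epsilon_u)e^{-2\gamma_u\tilde s}h_u+\epsilon_u,\qquad\epsilon_u=C\gamma_u\lambda_u+\mathsf{neg}.$$
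If $T/\ell$ is large enough in terms of $\alpha$, then $2\tilde sT\ge(1+\alpha/2)\ell$. Unrolling the recursion gives three contributions.

- The initial value $h_0\le2e^\ell$ contributes $\tilde O(e^{-\alpha\ell/2})$.
- Steps with $T_{u+1}\le T/2$ contribute $\tilde O(e^{-\ell/2})$.
- The later steps have $\lambda_u\le C/T$, so the product of their factors $1+\epsilon_u$ is bounded. They contribute at most $\frac CT\sum_u\gamma_ue^{-2\tilde s(T-T_{u+1})}+\mathsf{neg}\le C/(s_iT)$.

Thus $s_i-m_i\le s_ih\le C/T$, and (13) gives the other side of the claim.

These indices contribute at most $Ck_*/T^2=o(F(T))$ to $\sum_i(s_i-m_i)^2$. The other indices contribute at most
$$\sum_{s_i<(1+\alpha)s_*}s_i^2\le(1+C\alpha)F(T)$$
once $k_*$ is large enough. Choosing $\alpha$ small proves item 2.

**Item 3.** By (4) and (8), $|w_{j,u}|^2\le\Lambda$ at all times. Lemmas 2 and 3(ii) give $G_{j,u}\cdot w_{j,0}=\tilde O(g^{-1/2})$. Summing the updates, $w_{j,u}\cdot w_{j,0}\ge1/2$ for all $u\le n$.

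Every convex combination $\overline W$ of $W_0,\dots,W_t$ therefore has $|\overline w_j|\ge1/2$. By Jensen's inequality, its matrix $\overline M$ satisfies $\overline M_{ii}\le4\Lambda\max_{u\le t}m_i(u)$. If $2s_iT\le(1-\alpha)\ell$, then (13) gives $\overline M_{ii}=\tilde O(e^{-\alpha\ell})=o(s_i)$. By (6),
$$\mathcal R(\overline W)\ge\|S-\overline M\|_F^2\ge(1-o(1))\sum_{i\le r:\ 2s_iT\le(1-\alpha)\ell}s_i^2 .$$
The assumed range of $T$ makes $(2T/\ell)^{1/\beta}$ large, and small compared with $r$. So the right side is at least $(1-\varepsilon)F(T)$ when $\alpha$ is small and $C_\varepsilon$ is large. ∎
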